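\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newenvironment{pfof}[1]{\vspace{1ex}\noindent{\itshape Proof of #1:}\hspace{0.5em}}{\hfill$\blacksquare$\vspace{1ex}}

\newcommand{\ttl}[1]{{\bf\textit{(#1)}}}
\newcommand{\QEDB}{\hfill$\square$}
\newcommand{\real}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\rms}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sat}{\operatorname{sat}}

\title{\LARGE\textbf{Optimization-Based Control of Unknown Linear Systems:\\ Not Knowing the Time Constant Squares the Tracking Gain}}
\author{Claude}
\date{Autonomous unpublished manuscript}

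\begin{document}
\maketitle

\begin{abstract}
This paper determines how well a stable plant can track the solution of a time-varying optimization problem when only its steady-state gain is known. Gradient-based controllers use this gain to choose a direction, but their stepsize must be matched to the time constant $\tau$ of the plant. We show that no deterministic controller, however it learns from data, removes this requirement for free. When the optimizers are bounded, a controller that converges on every stable plant under constant disturbances is input-to-state stable on none. Tracking in mean square remains possible. The best gain from disturbance increments to tracking error is of order $\tau$ when $\tau$ is known, and of order $\tau^2$ when it is not. More precisely, the optimal gain profiles are $\tau_0+\tau^2/\tau_0$, $\tau_0\ge1$, up to constants, and they are attained by scheduling the stepsize with a bank of filters. For nonlinear time-varying plants, a profile $g$ is attainable if and only if $\int_1^\infty\tau^3g(\tau)^{-2}d\tau<\infty$.
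\end{abstract}

\section{Introduction}
Optimization algorithms are increasingly used as feedback controllers, in applications that range from power grids to traffic networks~\cite{survey}. They are attractive because they ask little about the plant: its steady-state gain is enough to turn a measurement into a descent direction. Bianchin, Vaquero, Cort\'es, and Dall'Anese~\cite{source} showed that this gain can be computed directly from data, and that the resulting loop is input-to-state stable (ISS) with respect to the increments of an unknown disturbance. One piece of model information survives in their design. The admissible stepsize depends on the transient dynamics, and they leave a data-driven convergence analysis as an open direction. The same requirement, known as timescale separation, is regarded as one of the main limitations of the field~\cite{BD1}. It has remained unclear whether it belongs to gradient methods or to the problem itself.

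In this work, we answer this question over all deterministic causal controllers. The difficulty is that a slow transient of the plant looks exactly like a slow disturbance. A controller that follows the signal may be feeding an oscillation, and one that ignores it may be losing the optimizer. We compute the cost of this ambiguity, and we construct a controller that pays no more.

\noindent\textbf{Related Work.}
Stability conditions for optimization-based controllers appear in~\cite{colombino,timescale,source,journal,carnevale}. They involve the transient dynamics of the plant, and~\cite{timescale} shows that particular algorithms fail when run too fast. Timescale separation can be avoided under small-gain conditions~\cite{BD1}, under such conditions combined with monotonicity~\cite{BD2}, or with a dynamic model~\cite{estimators}. Online tuning is proposed in~\cite{tuning}. Adaptive low-gain integrators~\cite{MD,LT} need no time constant, but their guarantees concern fixed classes of signals, such as constants. To our knowledge, neither a lower bound for arbitrary controllers nor a controller with a finite tracking gain on all stable plants was available.

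Several of our tools have precedents. Reading a perturbation of the plant as a disturbance is classical in robust control~\cite{SD}, and the tension between universal stabilization and finite gain is studied in~\cite{GS,vinnicombe,french}. Our scheduler combines the idea of hysteresis switching~\cite{MMG} with a Littlewood--Paley decomposition. The hyperbolic trade-off that we find resembles the Pareto frontier of bandit problems~\cite{lattimore}.

\noindent\textbf{Contributions.}
We make three contributions. First, we prove that the ISS guarantee of~\cite{source} cannot be obtained from the steady-state gain alone (Theorem~\ref{thm:iss}). Second, as our main result, we determine up to constants all mean-square guarantees that can be obtained. If $\Gamma(\tau)$ is the worst gain of a controller on plants with time constant at most $\tau$, then $\Gamma(1)\Gamma(\tau)\gtrsim\tau^2$ (Theorem~\ref{thm:lower}), and one controller attains this bound for all $\tau$ at once (Theorem~\ref{thm:upper}). A small-gain condition marks the exact boundary at which the squaring appears (Corollary~\ref{cor:smallgain}). Third, we characterize the attainable gains for nonlinear plants by an integral test (Theorem~\ref{thm:nonlinear}). These results assume bounded optimizers. For unconstrained quadratic costs, we show that even a finite gain is out of reach (Theorem~\ref{thm:quadratic}).

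\section{Preliminaries}
\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\sat_\rho$ for the projection onto $[-\rho,\rho]$, and $\sgn0:=1$. For a signal $x=(x_k)_{k\ge0}$ and an interval $I$ of integers, let $\Delta x_k:=x_{k+1}-x_k$ and
\[
\norm{x}_I^2:=\sum_{k\in I}|x_k|^2,\qquad
\rms{x}:=\limsup_{T\to\infty}\frac{\norm{x}_T}{\sqrt T},
\]
where $\norm{x}_T:=\norm{x}_{[0,T)}$. Transfer functions act on signals with zero initial conditions. If $F$ is stable and proper, with $H_\infty$ norm $\norm{F}_\infty$, then $\norm{Fx}_T\le\norm{F}_\infty\norm{x}_T$. The classes $\mc K$ and $\mc{KL}$ are the usual ones.

\noindent\textbf{First-Order Filters.}
For $\alpha\in(0,1]$, define the low-pass and high-pass filters
\[
F_\alpha(z):=\frac{\alpha}{z-1+\alpha},\qquad Q_\alpha:=(1-F_\alpha)^2.
\]
Note that $(z-1)F_\alpha=\alpha(1-F_\alpha)$.

\begin{lemma}\label{lem:filters}\ttl{Filter Bounds}
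We have $\norm{F_\alpha}_\infty\le1$ and $\norm{1-F_\alpha}_\infty\le2$. For every signal $x$, and for $\alpha_i=2^{-i}\alpha_0$ with $\alpha_0\in(0,1]$,
\begin{align}
\norm{F_\alpha\Delta x}_T&\le2\alpha\norm{x}_T+|x_0|,\label{eq:low}\\
\sum_{i\ge0}\alpha_i^2\norm{Q_{\alpha_i}x}_T^2&\le11\big(\norm{\Delta x}_T^2+|x_0|^2\big).\label{eq:LP}
\end{align}
\end{lemma}
\begin{proof}
On the unit circle, $|z-1+\alpha|\ge\max\{\alpha,|z-1|/2\}$, which gives the two norm bounds. Inequality~\eqref{eq:low} follows from
$(F_\alpha\Delta x)_k=\alpha((1-F_\alpha)x)_k-\alpha(1-\alpha)^kx_0$.
Finally, $\alpha Q_\alpha x$ is the response of $\alpha z(z-1)/(z-1+\alpha)^2$ to the signal $(x_0,\Delta x_0,\Delta x_1,\dots)$. This filter has modulus at most $\min\{|z-1|/\alpha,\,4\alpha/|z-1|\}$. Summing the squares over $\alpha=\alpha_i$ gives two geometric series, each at most $16/3$. Parseval's identity and causality yield~\eqref{eq:LP}.
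\end{proof}

\section{Problem Formulation}
We consider plants $\Sigma$ of the form
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad y_k=Cx_k,
\end{equation}
with input $u_k$ in a closed convex set $\mc U\subseteq\real^m$, output $y_k\in\real^p$, and a bounded unmeasured disturbance $w_k$.

\begin{assumption}\label{ass:plant}\ttl{Stable Plant with Known Gain}
The matrix $A$ is Schur stable, and $G:=C(I-A)^{-1}B$ is known. The matrices in~\eqref{eq:plant} and the order are unknown.\QEDB
\end{assumption}

Let $H:=C(I-A)^{-1}E$, and let $\mc P$ be the set of all stable plants with a given pair $(G,H)$. Given costs $\phi$ and $\psi$, define the optimizer map
\begin{equation}\label{eq:opt}
\pi(d):=\arg\min_{u\in\mc U}\ \phi(u)+\psi(Gu+d),\qquad d\in\real^p.
\end{equation}
The goal is to track $u_k^*:=\pi(Hw_k)$ and $y_k^*:=Gu_k^*+Hw_k$. We write $\tilde u:=u-u^*$ and $\tilde y:=y-y^*$.

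\begin{assumption}\label{ass:pi}\ttl{Regular Optimizers}
The map $\pi$ is single-valued and $L$-Lipschitz, and $w\mapsto\pi(Hw)$ is not constant.\QEDB
\end{assumption}

\begin{assumption}\label{ass:bounded}\ttl{Bounded Optimizers}
There is $R$ such that $|\pi(d)|\le R$ for all $d$.\QEDB
\end{assumption}

\begin{remark}\ttl{Admissible Costs}
Let $\nabla\phi$ and $\nabla\psi$ be Lipschitz. Suppose that, uniformly in $d$, the objective in~\eqref{eq:opt} is strongly convex, or that $\mc U=\real^m$ and it satisfies the Polyak--\L ojasiewicz inequality of~\cite{source} with a unique minimizer. The associated error bound~\cite{karimi} controls $|\pi(d)-\pi(d')|$ by a multiple of $\sup_u|\nabla\psi(Gu+d)-\nabla\psi(Gu+d')|$. Hence $\pi$ is Lipschitz. It is bounded if $\mc U$ is bounded, or if $\nabla\psi$ is bounded, as in~\cite{journal}.\QEDB
\end{remark}

We scale the output so that $\norm{[G\ \,H]}=1$. Let $P=[P_u\ P_w]$ be the transfer matrix from $(u,w)$ to $y$. The \emph{time constant} of $\Sigma$ is
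\[
\tau(\Sigma):=\norm{W}_\infty,\qquad W=[W_u\ W_w]:=\frac{P(z)-P(1)}{z-1}.
\]
Since $zW\to-[G\ \,H]$ at infinity, $\tau(\Sigma)\ge1$. Equality holds for the \emph{instantaneous plant} $\Sigma_0$, given by $y_{k+1}=Gu_k+Hw_k$. A delay of $n$ steps has time constant $n$, and so does a first-order lag with pole $1-1/n$. The \emph{transient} $e:=y-Gu-Hw$ satisfies
\begin{equation}\label{eq:transient}
e=W_u\Delta u+W_w\Delta w+e^0,
\end{equation}
where $e^0_k=CA^k(x_0-(I-A)^{-1}(Bu_0+Ew_0))$. If $u$ and $w$ are bounded, then so is the state. Restarting~\eqref{eq:transient} at the left end of an interval $I$ therefore gives, for $\tau\ge\tau(\Sigma)$,
\begin{equation}\label{eq:interval}
\norm{e}_I\le\tau\big(\norm{\Delta u}_I+\norm{\Delta w}_I\big)+\kappa\quad\text{for all }I,
\end{equation}
where $\kappa$ depends only on the plant, its initial state, and the bounds on $u$ and $w$.

A \emph{controller} is any sequence of maps $(y_0,\dots,y_k)\mapsto u_k\in\mc U$. It may have unlimited memory, probe the plant, and identify models. We use two measures of performance. The first is the ISS bound of~\cite{source}. With $\xi:=(x,u)$, and $\xi_k^*$ the optimal equilibrium for $w_k$, it reads
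\begin{equation}\label{eq:iss}
|\xi_k-\xi_k^*|\le\beta(|\xi_{k_0}-\xi_{k_0}^*|,k-k_0)+\gamma_w\Big(\sup_{l\ge k_0}|\Delta w_l|\Big)
\end{equation}
for $0\le k_0\le k$, where $\beta\in\mc{KL}$ and $\gamma_w\in\mc K$ may depend on the plant. The term of~\cite{source} that measures the motion of the optimizer is included in $\gamma_w$, because $\pi$ is Lipschitz.

The second is the \emph{tracking gain} $\gamma(\Sigma)\in[0,\infty]$. It is the infimum of all $\gamma\ge0$ such that, for every initial state and every bounded $w$, the input is bounded and
\begin{equation}\label{eq:gain}
\sup_T\ \Big(\norm{\tilde u}_T^2+\norm{\tilde y}_T^2-\gamma^2\norm{\Delta w}_T^2\Big)<\infty.
\end{equation}
A finite gain implies $\rms{\tilde u}\le\gamma(\Sigma)\rms{\Delta w}$, and it implies convergence to the optimizer when $w$ is constant. The \emph{gain profile} of a controller is the nondecreasing function
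\[
\Gamma(\tau):=\sup\{\gamma(\Sigma):\Sigma\in\mc P,\ \tau(\Sigma)\le\tau\}.
\]
We ask whether one controller can satisfy~\eqref{eq:iss} on all of $\mc P$, and which gain profiles are attainable.

The symbol $\lesssim$ hides factors that depend only on $\pi$, $G$, $H$, and the fixed parameters $\chi$ and $q$ introduced below. They never depend on the dynamics, on $\tau$, or on $T$.

\section{Limits of Control from the Steady-State Gain}
\subsection{Input-to-State Stability}
The first result shows that~\eqref{eq:iss} on a single plant rules out convergence on another.

\begin{theorem}\label{thm:iss}\ttl{No Universal ISS Controller}
Let Assumptions~\ref{ass:plant}--\ref{ass:bounded} hold, and let a controller satisfy~\eqref{eq:iss} with $k_0=0$ on some $\Sigma\in\mc P$. Then there are a plant in $\mc P$ with two more states, an initial state, and a constant disturbance for which $\limsup_k|\tilde u_k|\gtrsim1$.\QEDB
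\end{theorem}

The proof hides two slow modes in the disturbance channel of $\Sigma$. A nonconstant Lipschitz function on a line has a nonzero derivative somewhere. By Assumption~\ref{ass:pi}, we can thus choose $\bar w$, a vector $a$, and a unit vector $b$ such that, with $\bar u:=\pi(H\bar w)$,
\[
h(\omega):=b^\top\big(\pi(H(\bar w+a\omega))-\bar u\big)
\]
satisfies $h'(0)=1$. The function $h$ is Lipschitz and $h(0)=0$. Put $\nu_k:=b^\top(u_k-\bar u)$.

Fix $\chi\in(1,2)$, for instance $\chi=3/2$. Let $\lambda\in\mathbb C$ have $|\lambda|=1$ and $\re\lambda=\sigma:=\chi-1$, and let $\eta:=4\chi\lambda/(\lambda-\bar\lambda)$. For $\eps\in(0,1]$, consider the filter with state $\zeta_k\in\mathbb C\cong\real^2$,
\begin{equation}\label{eq:zeta}
\zeta_{k+1}=(1+\eps\lambda)\zeta_k+\eps(\nu_k-f_k),\quad f_k=\re(\eta\zeta_k).
\end{equation}
Let $\Sigma^\eps$ be the plant obtained by driving $\Sigma$ with $u$ and
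\begin{equation}\label{eq:mimic}
w':=w+af
\end{equation}
in place of $w$. \emph{Every closed-loop trajectory of $\Sigma^\eps$ under $w$ is then a closed-loop trajectory of $\Sigma$ under $w'$.}

\begin{lemma}\label{lem:hidden}\ttl{Hidden Slow Modes}
Uniformly in $\eps\in(0,1]$, the following hold.

(i) The filter~\eqref{eq:zeta} is stable, with transfer function $J=2\chi F_\eps(1-F_\eps)$. Moreover, $\norm{J}_\infty\le8$ and $\norm{(z-1)J}_\infty\le16\eps$.

(ii) $|\zeta_k|\lesssim|\zeta_0|+\max_{l<k}|\nu_l|$ and $\limsup|\zeta_k|\lesssim\limsup|\nu_k|$.

(iii) $\Sigma^\eps\in\mc P$ and $\tau(\Sigma^\eps)\le(1+8|a|)\tau(\Sigma)+4|a|/\eps$.\QEDB
\end{lemma}
\begin{proof}
With $s=(z-1)/\eps$, the transfer function from $\nu-f$ to $f$ is $2\chi s/(s^2-2\sigma s+1)$. Closing the loop gives the characteristic polynomial $(s+1)^2$ and $J=2\chi s/(s+1)^2$. Lemma~\ref{lem:filters} gives the bounds in (i), and also $\norm{J/(z-1)}_\infty\le4/\eps$.

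The state matrix is $(1-\eps)I+\eps\mc N$, where $\mc N$ is independent of $\eps$ and $\mc N^2=0$. Its $k$th power is $(1-\eps)^kI+k\eps(1-\eps)^{k-1}\mc N$. These powers have norm $\lesssim1$, and their norms sum to $\lesssim1/\eps$. This proves (ii).

Since $J(1)=0$, the constant $\bar u$ is removed by translating $\zeta$, and $\Sigma^\eps$ is a stable linear plant with gains $(G,H)$. Its transient is that of $\Sigma$ under $w'$, plus $Haf$. The bounds on $J$ and $J/(z-1)$ give (iii).
\end{proof}

\begin{pfof}{Theorem~\ref{thm:iss}}
Since $h'(0)=1$, there is $\rho\in(0,1]$ such that $|h(\omega)-\omega|\le\sigma\rho/2$ for $|\omega|\le2|\eta|\rho$. Run the controller on $\Sigma^\eps$ with $w\equiv\bar w$, any fixed initial state of $\Sigma$, and $\zeta_0$ such that $|\zeta_0|=2\rho$ and $f_0=0$. Then $w_0'=\bar w$, so the first term of~\eqref{eq:iss} is a sequence $\beta_k\downarrow0$ that does not depend on $\eps$. By causality, we may apply~\eqref{eq:iss} to $\Sigma$ with $w'$ frozen after time $k$:
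\begin{equation}\label{eq:follow}
|u_k-\pi(Hw_k')|\le\beta_k+\gamma_w\Big(\max_{l<k}|\Delta w_l'|\Big).
\end{equation}
Let $U:=2R+\beta_0+\gamma_w(1)$. If $|\nu_l|\le U$ for all $l<k$, then Lemma~\ref{lem:hidden}(ii) and~\eqref{eq:zeta} give
\begin{equation}\label{eq:slow}
|\Delta\zeta_l|+|\Delta w_l'|\lesssim\eps(1+U),\qquad l<k.
\end{equation}
For small $\eps$, the left side is at most $1$, and~\eqref{eq:follow} gives $|\nu_k|\le U$. By induction,~\eqref{eq:slow} holds for all $l$.

Choose $k_1\ge1$ with $\beta_{k_1}\le\sigma\rho/4$. By~\eqref{eq:follow} and~\eqref{eq:slow}, we can take $\eps$ so small that $|\Delta\zeta_k|\le\rho/k_1$ for all $k$, and $|\nu_k-h(f_k)|\le\sigma\rho/2$ for $k\ge k_1$.

We claim that $|\zeta_k|\ge\rho$ for all $k$. The bound on $\Delta\zeta$ proves this for $k\le k_1$, and after any time at which $|\zeta_k|>2\rho$. If instead $k\ge k_1$ and $\rho\le|\zeta_k|\le2\rho$, then $|\nu_k-f_k|\le\sigma\rho$, and
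\[
|\zeta_{k+1}|\ge(1+\eps\sigma)|\zeta_k|-\eps\sigma\rho\ge|\zeta_k|.
\]
The claim follows by induction. Since $|\tilde u_k|\ge|\nu_k|$, Lemma~\ref{lem:hidden}(ii) gives $\limsup|\tilde u_k|\gtrsim\rho$.
\end{pfof}

\subsection{Tracking in Mean Square}
The gain~\eqref{eq:gain} tolerates occasional large errors, so Theorem~\ref{thm:iss} does not force it to be infinite. It obeys the following trade-off.

\begin{theorem}\label{thm:lower}\ttl{Lower Bound on Gain Profiles}
Let Assumptions~\ref{ass:plant}--\ref{ass:pi} hold. Every controller satisfies $\Gamma(1)\gtrsim1$ and
\[
\Gamma(1)\,\Gamma(\tau)\gtrsim\tau^2\qquad\text{for all }\tau\ge1.
\]
\end{theorem}

\begin{pfof}{Theorem~\ref{thm:lower}}
We first show that, for every $\Sigma\in\mc P$ and $\eps\in(0,1]$ such that both gains are finite,
\begin{equation}\label{eq:pair}
\gamma(\Sigma)\big(\eps^{-1}+\gamma(\Sigma^\eps)\big)\gtrsim\eps^{-2}.
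\end{equation}
Fix $\delta>0$. Run the controller on $\Sigma^\eps$ with $\zeta_0=0$ and $w_k=\bar w+a\omega_k$, where $\omega_0=0$ and
\begin{equation}\label{eq:push}
\begin{aligned}
Z_k&:=(1+\lambda)\zeta_k+\omega_k,\\
\omega_{k+1}&=(1-\eps)\omega_k+\delta\sgn\re\big((1+\eps\lambda)Z_k\big).
\end{aligned}
\end{equation}
The controller is deterministic, so this defines a fixed disturbance sequence, with $|\omega_k|\le\delta/\eps$ and $|\Delta\omega_k|\le2\delta$. Setting $\mu:=\nu-f-\omega$, we find
\[
Z_{k+1}=(1+\eps\lambda)Z_k+\delta\sgn\re\big((1+\eps\lambda)Z_k\big)+\eps(1+\lambda)\mu_k.
\]
The second term increases the absolute real part of the first by $\delta$, and it does not decrease its modulus. Therefore
\begin{align*}
|\re Z_{k+1}|&\ge|\re Z_k|+\delta-\eps|Z_k|-2\eps|\mu_k|,\\
|Z_{k+1}|&\ge(1+\eps\sigma)|Z_k|-2\eps|\mu_k|.
\end{align*}
Thus $|\re Z_k|+|Z_k|/\sigma$ increases by at least $\delta-4\eps|\mu_k|/\sigma$ at each step. It is bounded because the input is bounded. Hence
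\begin{equation}\label{eq:mismatch}
\liminf_{T\to\infty}\frac1T\sum_{k<T}|\mu_k|\ge\frac{\sigma\delta}{4\eps}.
\end{equation}

Next, we bound $\mu$ from above. The gain on $\Sigma^\eps$ gives $\rms{\nu-h(\omega)}\lesssim\gamma(\Sigma^\eps)\delta$. With $X:=\eps^{-1}+\gamma(\Sigma^\eps)$, we obtain $\rms{\nu}\lesssim X\delta$. By Lemma~\ref{lem:hidden}(i), the signal $\omega':=\omega+f$ satisfies
\[
\rms{\omega'}\lesssim X\delta,\qquad\rms{\Delta\omega'}\lesssim\eps X\delta.
\]
The same trajectory belongs to $\Sigma$ under the bounded disturbance $w'=\bar w+a\omega'$. The gain on $\Sigma$ therefore gives
\begin{equation}\label{eq:second}
\rms{\nu-h(\omega')}\lesssim\gamma(\Sigma)\,\eps X\delta.
\end{equation}
For each $\epsilon'>0$ there is $C'$ with $|h(\omega)-\omega|\le\epsilon'|\omega|+C'\omega^2$ on $\real$. Hence the upper time average of $|h(\omega_k')-\omega_k'|$ is $o(\delta)$ as $\delta\to0$, with $\eps$ fixed. Now insert $\mu=(\nu-h(\omega'))+(h(\omega')-\omega')$ in~\eqref{eq:mismatch}, bound the average of the first term by~\eqref{eq:second}, divide by $\delta$, and let $\delta\to0$. This gives $\eps^{-1}\lesssim\gamma(\Sigma)\eps X$, which is~\eqref{eq:pair}.

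On $\Sigma_0$, the input $u_k$ does not depend on $w_k$. For small $\delta$, one of the choices $w_k=\bar w\pm a\delta$ thus makes $|\tilde u_k|\ge\delta/2$. Hence $\Gamma(1)\ge\gamma(\Sigma_0)\gtrsim1$, which proves the theorem for $\tau\le C_1:=1+12|a|$.

For larger $\tau$, we may assume $\Gamma(\tau)<\infty$. Take $\Sigma=\Sigma_0$ and $\eps=C_1/\tau$. Then $\tau(\Sigma^\eps)\le\tau$, and~\eqref{eq:pair} gives $\Gamma(1)(\tau+\Gamma(\tau))\gtrsim\tau^2$. Since $\Gamma(1)\le\Gamma(\tau)$, this implies first $\Gamma(\tau)\gtrsim\tau$, and then the claim.
\end{pfof}

Thus a controller designed for a known $\tau$ has gain at least of order $\tau$, while the gain of a fixed controller grows at least like $\tau^2$. For unconstrained quadratic costs, $\pi$ is affine and the obstruction is stronger.

\begin{theorem}\label{thm:quadratic}\ttl{Unconstrained Quadratic Costs}
Let Assumptions~\ref{ass:plant}--\ref{ass:pi} hold, with $\pi$ affine. Suppose that a controller keeps the input bounded, for all bounded disturbances, on all plants in $\mc P$ with time constant at most $\tau$. Then $\gamma(\Sigma)\gtrsim\tau$ for every $\Sigma\in\mc P$ with $\tau(\Sigma)\le\tau/C_1$. The slope of any linear $\gamma_w$ for which~\eqref{eq:iss} holds on $\Sigma$ is also $\gtrsim\tau$.\QEDB
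\end{theorem}
\begin{proof}
Take $\eps=C_1/\tau$, so that $\tau(\Sigma^\eps)\le\tau$, and use~\eqref{eq:push}. The input is bounded, so~\eqref{eq:mismatch} holds and $\rms{\omega}\le\delta/\eps\lesssim\rms{\mu}$. Since $\zeta$ is bounded,~\eqref{eq:zeta} gives
\[
\zeta_k=-\eps\sum_{l\ge0}(1+\eps\lambda)^{-l-1}(\mu_{k+l}+\omega_{k+l}).
\]
Hence $\rms{\zeta}\le\rms{\mu+\omega}/\sigma\lesssim\rms{\mu}$. By~\eqref{eq:zeta} and $|\Delta\omega_k|\le2\delta$, it follows that $\rms{\Delta w'}\lesssim\eps\rms{\mu}$. Because $h(\omega)=\omega$, the signal $\mu$ is a component of the tracking error of $\Sigma$ under $w'$, and $\rms{\mu}>0$. This proves the first claim. The same estimates hold with $\limsup_k|\cdot|$ in place of $\rms{\cdot}$. Letting $k\to\infty$ and then $k_0\to\infty$ in~\eqref{eq:iss} proves the second.
\end{proof}

In particular, for such costs, a controller that keeps the input bounded on all of $\mc P$ has infinite gain on every plant.

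\begin{remark}\label{rem:data}\ttl{Historical Data}
A finite noise-free record does not remove these obstructions when the order is unknown. Replace $f_k$ by $f_{k-N}$ in~\eqref{eq:mimic}, with the delay line initially zero. The modified plant reproduces every record of $\Sigma$ of length $N$, and Lemma~\ref{lem:hidden}(iii) still holds. The bound on $|\nu_k-h(f_k)|$ in the proof of Theorem~\ref{thm:iss} gains a term $O(N\eps)$, which vanishes with $\eps$. The right side of~\eqref{eq:second} gains a term $\lesssim N\rms{\Delta f}\lesssim N\eps X\delta$, so~\eqref{eq:pair} holds with $\gamma(\Sigma)+N$ in place of $\gamma(\Sigma)$. In contrast, noise-free, persistently exciting state data, as in~\cite{source}, determine $P_u$ and thus a safe stepsize. They do so by identifying the dynamics.\QEDB
\end{remark}

\begin{remark}\ttl{Randomized Controllers}
The bounds~\eqref{eq:iss} and~\eqref{eq:gain} must hold for every disturbance, and our proofs use disturbances that depend on the controller. They do not cover randomized controllers whose expected performance is measured against a disturbance fixed in advance, as in~\cite{switching}.\QEDB
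\end{remark}

\section{Data-Driven Selection of the Stepsize}
We now construct controllers that attain the lower bound. Let $v_k:=y_k-Gu_k=Hw_k+e_k$ be the apparent disturbance. Let $\Phi:\mc U\times\real^p\to\mc U$ be any map such that, for some $q\in[0,1)$,
\[
|\Phi(u,v)-\pi(v)|\le q\,|u-\pi(v)|.
\]
Given $\tau_0\ge1$, set $\alpha_i:=2^{-i}/\tau_0$, $u_0:=\pi(0)$, and
\begin{equation}\label{eq:controller}
u_{k+1}=u_k+\alpha_{i_k}r_k,\qquad r_k:=\Phi(u_k,v_k)-u_k.
\end{equation}
One can always take $\Phi(u,v)=\pi(v)$. If the objective is strongly convex and $\ell$-smooth, one can take for $\Phi(u_k,v_k)$ the projection onto $\mc U$ of $u_k-\ell^{-1}(\nabla\phi(u_k)+G^\top\nabla\psi(y_k))$. For $\mc U=\real^m$, this makes~\eqref{eq:controller} the controller of~\cite{source} with stepsize $\alpha_{i_k}/\ell$.

The index $i_k$ is selected as follows. Each $i\ge1$ earns a \emph{credit} $D_i(k)$, computed from the data available at time $k$. We require that $D_i(0)=0$, that $D_i$ be nondecreasing, and that $D(k):=\sum_{i\ge1}D_i(k)$ be finite. Let $\bar D_i(k)$ be the largest power $2^n\le D_i(k)$ with integer $n\ge i$, or zero if there is none. The amount \emph{spent} by index $i$ is
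\[
Y_i(k):=\sum_{l<k:\ i_l=i}|r_l|^2.
\]
We use the smallest stepsize that has unspent credit:
\begin{equation}\label{eq:schedule}
i_k:=\max\big(\{0\}\cup\{i\ge1:Y_i(k)<\bar D_i(k)\}\big).
\end{equation}
Only the indices $i\le\log_2D(k)$ can have $\bar D_i(k)\ne0$, so the maximum exists.

\subsection{Linear Plants}
For linear plants, each stepsize earns credit from the oscillations of $v$ that it would filter out:
\begin{equation}\label{eq:credit}
D_i(k):=4^{-i}\norm{Q_{\alpha_i}v}_k^2.
\end{equation}

\begin{theorem}\label{thm:upper}\ttl{Optimal Tracking with Unknown Time Constant}
Let Assumptions~\ref{ass:plant}--\ref{ass:bounded} hold, and let $\tau_0\ge1$. On every $\Sigma\in\mc P$, the controller~\eqref{eq:controller}--\eqref{eq:credit} satisfies $|u_k|\le2R/(1-q)$ and, with $\tau=\tau(\Sigma)$,
\[
\norm{\tilde u}_T^2+\norm{\tilde y}_T^2\lesssim\Big(\tau_0+\frac{\tau^2}{\tau_0}\Big)^2\norm{\Delta w}_T^2+c
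\]
for all $T$. The constant $c$ does not depend on $T$, and depends on $w$ only through $\sup_k|w_k|$. In particular, $\Gamma(\tau)\lesssim\tau_0+\tau^2/\tau_0$.\QEDB
\end{theorem}

The proof relies on a property of the scheduler that holds for any credits and uses only~\eqref{eq:interval}. From now on, $c$ denotes constants with the dependence stated in the theorem, which may change from line to line. For $K\ge2$, let $j\ge1$ be the least index with
\[
t:=1/\alpha_j=2^j\tau_0\ge K\tau.
\]
Then $t\le2\max\{\tau_0,K\tau\}$. The index $j$ appears only in the analysis. Write
\[
V:=\norm{\Delta w}_T,\qquad S:=1+2\log_2^2(2+D(T)).
\]

\begin{lemma}\label{lem:scheduler}\ttl{Scheduler Bounds}
Let Assumptions~\ref{ass:pi}--\ref{ass:bounded} hold, and let~\eqref{eq:controller}--\eqref{eq:schedule} act on a plant that satisfies~\eqref{eq:interval}. Then $|u_k|\le2R/(1-q)$. There is $K_0\ge2$, depending only on $L$ and $q$, such that for all $K\ge K_0$ and $T\ge1$,
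\begin{equation}\label{eq:A}
\norm{\tilde u}_T^2\lesssim t^2V^2+\norm{e}_T^2+D(T)+cS,
\end{equation}
and there is $T'<T$ with
\begin{align}
D_j(T')&\lesssim t^2V^2+cS,\label{eq:B}\\
\norm{e}_{[T',T)}^2+\tau^2\norm{\Delta u}_{[T',T)}^2&\lesssim\tau^2V^2+cS.\label{eq:C}
\end{align}
The hidden factors do not depend on $K$.\QEDB
\end{lemma}
\begin{proof}
The bound on $u$ follows by induction from $|\Phi(u,v)|\le q|u|+2R$. Thus $|r_k|+|\tilde u_k|\lesssim1$.

Call a \emph{run} a maximal subinterval of $[0,T)$ on which $i_k$ is constant, and call $i\ge1$ \emph{open} if $Y_i<\bar D_i$. An index opens only when $\bar D_i$ jumps. These jumps correspond to distinct pairs $1\le i\le n\le\log_2D(T)$. Each opening is followed by at most one closing, and $i_k$ changes only at such events. Hence there are at most $S$ runs. Moreover, whenever $i\ge1$ is used, $Y_i<\bar D_i$ and $\bar D_i\ge2$. Since one step adds $\lesssim1$ to $Y_i$,
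\begin{equation}\label{eq:spent}
Y_i(T)\lesssim D_i(T),\qquad i\ge1.
\end{equation}

Because $|\pi(v_k)-u_k^*|\le L|e_k|$, the property of $\Phi$ gives
\begin{gather}
|r_k|\le2|\tilde u_k|+2L|e_k|,\quad
|\tilde u_k|\le\frac{|r_k|}{1-q}+L|e_k|,\label{eq:residual}\\
|\tilde u_{k+1}|\le(1-(1-q)\alpha)|\tilde u_k|+2L\alpha|e_k|+L|\Delta w_k|,\nonumber
\end{gather}
where $\alpha=\alpha_{i_k}$. On a run $I$, Young's convolution inequality yields
\begin{equation}\label{eq:run}
\norm{\tilde u}_I+\norm{r}_I\lesssim\alpha^{-1}\norm{\Delta w}_I+\norm{e}_I+\alpha^{-1/2}.
\end{equation}
To obtain~\eqref{eq:A}, sum the square of~\eqref{eq:run} over the runs with index at most $j$, and use~\eqref{eq:residual} and~\eqref{eq:spent} on the others.

Now let $I$ be a run with index at least $j$, so that $\alpha\tau\le1/K$. Multiply~\eqref{eq:run} by $\alpha$ and apply~\eqref{eq:interval}:
\[
\norm{\Delta u}_I\lesssim\norm{\Delta w}_I+K^{-1}\norm{\Delta u}_I+c.
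\]
The hidden factor of the middle term depends only on $L$ and $q$, so this term is absorbed when $K\ge K_0$. Using~\eqref{eq:interval} again,
\begin{equation}\label{eq:safe}
\norm{\Delta u}_I\lesssim\norm{\Delta w}_I+c,\qquad\norm{e}_I\lesssim\tau\norm{\Delta w}_I+c.
\end{equation}
On runs with index $j$ we have $r=t\Delta u$. Hence $Y_j(T)\lesssim t^2V^2+cS$.

Let $T'$ be the last time before $T$ with $i_{T'}<j$. It exists because $i_0=0$. The index $j$ is not open at $T'$, so $D_j(T')\le2Y_j(T')+2^j$, which proves~\eqref{eq:B}. All later runs satisfy~\eqref{eq:safe}, and the single sample at $T'$ contributes at most $c$ by~\eqref{eq:interval}. This proves~\eqref{eq:C}.
\end{proof}

\begin{pfof}{Theorem~\ref{thm:upper}}
We begin by bounding the total credit. Write $v=Hw+e$ and $4^{-i}=\tau_0^2\alpha_i^2$. Applying~\eqref{eq:LP} to $Hw$, and $\norm{Q_\alpha}_\infty\le4$ to $e$, gives
\begin{equation}\label{eq:total}
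D(T)\lesssim\tau_0^2V^2+\norm{e}_T^2+c.
\end{equation}
Thus~\eqref{eq:A} becomes, for every $T$,
\begin{equation}\label{eq:Aprime}
\norm{\tilde u}_T^2\lesssim t^2V^2+\norm{e}_T^2+cS.
\end{equation}

Next, we split the transient on $[0,T')$ using $Q:=Q_{\alpha_j}$ and $F:=F_{\alpha_j}$. Its high-frequency part is $Qe=Qv-QHw$. By~\eqref{eq:credit}, \eqref{eq:LP}, and~\eqref{eq:B},
\[
\norm{Qe}_{T'}^2\lesssim4^jD_j(T')+t^2V^2+c\lesssim4^jt^2V^2+cS.
\]
Its low-frequency part is $(1-Q)e=(2-F)Fe$. Here we use linearity. The scalar filter $F$ commutes with $W_u$, so~\eqref{eq:transient} gives
\[
Fe=W_uF\Delta\tilde u+F\big(W_u\Delta u^*+W_w\Delta w+e^0\big).
\]
By~\eqref{eq:low}, $\tau\alpha_j\le1/K$, and $|\Delta u^*|\le L|\Delta w|$,
\[
\norm{(1-Q)e}_{T'}\lesssim K^{-1}\norm{\tilde u}_{T'}+\tau V+c.
\]
Add the two parts and apply~\eqref{eq:Aprime} at $T'$, noting that $V$ and $S$ are nondecreasing in $T$:
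\[
\norm{e}_{T'}^2\lesssim4^jt^2V^2+K^{-2}\norm{e}_{T'}^2+cS.
\]
The hidden factor does not depend on $K$. We fix $K\ge K_0$, with $K\lesssim1$, so that the middle term is absorbed. Together with~\eqref{eq:C} and~\eqref{eq:Aprime}, this gives
\[
\norm{\tilde u}_T^2+\norm{e}_T^2\lesssim(t^2/\tau_0)^2V^2+cS.
\]
Since $S$ is polylogarithmic in $D(T)$, for every $\epsilon'>0$ there is $c'$ with $cS\le\epsilon'D(T)+c'$. By~\eqref{eq:total}, a small $\epsilon'$ lets us replace $cS$ by a constant. The claim follows from $\tilde y=G\tilde u+e$ and $t^2/\tau_0\lesssim\tau_0+\tau^2/\tau_0$.
\end{pfof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} describe all attainable profiles. Indeed, take any controller with $\Gamma(1)<\infty$, and set $\tau_0=\max\{1,\Gamma(1)\}$. Theorem~\ref{thm:lower} and the monotonicity of $\Gamma$ give
\[
\Gamma(\tau)\gtrsim\tau_0+\tau^2/\tau_0\qquad\text{for all }\tau\ge1.
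\]
The scheduled controller with this $\tau_0$ is therefore as good, up to a constant, at every time constant simultaneously. The parameter $\tau_0$ is a guess of $\tau$. A correct guess gives the optimal order $\tau$. A guess that is wrong by some factor, in either direction, multiplies the bound by that factor and never destroys convergence.

The next result identifies when the squaring can be avoided. Its first part is a small-gain statement in the spirit of~\cite{BD1}. Its second part shows that the threshold cannot be improved by any controller.

\begin{corollary}\label{cor:smallgain}\ttl{Small-Gain Boundary}
Let Assumptions~\ref{ass:plant}--\ref{ass:bounded} hold, let $H$ have full row rank, and let $L$ be the least Lipschitz constant of $\pi$. Define $\Gamma_M$ like $\Gamma$, using only the plants with $\norm{zP_u-G}_\infty\le M$.

(i) If $LM<1$, then $u_k=\pi(y_k-Gu_{k-1})$, with $u_{-1}=0$, achieves $\Gamma_M(\tau)\lesssim\tau/(1-LM)$ for all $\tau$.

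(ii) If $LM>1$, there is $c_M>0$ such that every controller has $\Gamma_M(1)\Gamma_M(\tau)\ge c_M\tau^2$ for all $\tau$.\QEDB
\end{corollary}
\begin{proof}
(i) Up to an exponentially decaying term, $e_k':=y_k-Gu_{k-1}-Hw_k$ equals $(P_u-G/z)u+W_w\Delta w$. Split $u=\tilde u+u^*$ and use $(P_u-G/z)/(z-1)=W_u+G/z$ on $u^*$. This gives
\[
\norm{e'}_T\le M\norm{\tilde u}_T+(2L+1)\tau V+c.
\]
Since $|\tilde u_k|\le L|e_k'|$, both $\norm{e'}_T$ and $\norm{\tilde u}_T$ are $\lesssim\tau V/(1-LM)+c$. The same bound for $\tilde y$ follows from $\tilde y_k=e_k'+G(u_{k-1}-u_k^*)$.

(ii) Since $L>1/M$, some function $b^\top\pi$ with $|b|=1$ has a derivative larger than $1/M$ in some unit direction at some point. As $H$ is onto, we can choose $\bar w$ and $a$ with $h'(0)=1$ and $|Ha|<M$. Choose $\chi\in(1,2)$ with $\chi|Ha|<M$. The plant $\Sigma_0^\eps$ has $zP_u-G=HaJb^\top$. On the unit circle, $|z-1+\eps|^2=\eps^2+(1-\eps)|z-1|^2$, so $\norm{J}_\infty\le\chi/\sqrt{1-\eps}$. Hence $\Sigma_0$, and $\Sigma_0^\eps$ for all small $\eps$, belong to the restricted class. The proof of Theorem~\ref{thm:lower} applies, with $\gamma(\Sigma_0)\gtrsim1$ covering bounded $\tau$.
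\end{proof}

\subsection{Nonlinear Plants}
We now consider all strictly causal plants, possibly nonlinear and time-varying, whose transient $e=y-Gu-Hw$ satisfies~\eqref{eq:interval} for bounded $u$ and $w$. Every contracting Lipschitz plant with this steady-state map does so for some $\tau$. Let $\Gamma_{\rm nl}(\tau)$ be the worst gain of a controller over this class. When $\tau$ is known, \eqref{eq:run} and~\eqref{eq:safe} show that a fixed stepsize again gives a gain of order $\tau$. When it is unknown, the answer differs from the linear case.

\begin{theorem}\label{thm:nonlinear}\ttl{Integral Test for Nonlinear Plants}
Let Assumptions~\ref{ass:pi}--\ref{ass:bounded} hold, and let $g:[1,\infty)\to(0,\infty)$ be nondecreasing. A controller with $\sup_{\tau\ge1}\Gamma_{\rm nl}(\tau)/g(\tau)<\infty$ exists if and only if
\begin{equation}\label{eq:test}
\int_1^\infty\frac{\tau^3}{g(\tau)^2}\,d\tau<\infty.
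\end{equation}
\end{theorem}

\begin{pfof}{Theorem~\ref{thm:nonlinear}}
In this proof, hidden factors may also depend on $g$ and on the supremum in the statement.

\emph{Sufficiency.} Take $\tau_0=1$, $K=K_0$, and the credits
\[
D_i(k):=\vartheta_i\norm{\Delta u}_k^2,\qquad
\vartheta_i:=\frac{16^i}{g(\max\{1,2^{i-1}/K\})^2}.
\]
For $x\ge2$, monotonicity gives $x^4/g(x)^2\lesssim\int_{x/2}^x\tau^3g(\tau)^{-2}d\tau$. Thus~\eqref{eq:test} implies $\sum_i\vartheta_i<\infty$ and $g(\tau)\gtrsim\tau^2$. In particular, $D(T)\lesssim\norm{\Delta u}_T^2$. Since $2^{j-1}<K\tau$, we have $\vartheta_j\ge t^4/g(\tau)^2$. Then~\eqref{eq:B} and~\eqref{eq:C} give
\[
\norm{\Delta u}_T^2\lesssim(g(\tau)/\tau)^2V^2+cS.
\]
The term $cS$ is absorbed as before. By~\eqref{eq:interval}, $\norm{e}_T\lesssim g(\tau)V+c$, and by~\eqref{eq:A} the same bound holds for $\norm{\tilde u}_T$.

\emph{Necessity.} We construct one trajectory of $\Sigma_0$ that can be attributed to many slower plants at once. Choose $\rho>0$ with $h(\omega)/\omega\ge1/2$ for $0<|\omega|\le\rho$, and $\delta>0$ with $\rho/\delta$ an integer. Run the controller on $\Sigma_0$ with disturbance $\bar w+a\omega_k$, where $\omega_0=0$ and
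\[
\mu_k:=\omega_k/4-\nu_k,\qquad\omega_{k+1}=\sat_\rho(\omega_k+\delta\sgn\mu_k).
\]
The gain on $\Sigma_0$ is finite, so $\tilde\nu:=\nu-h(\omega)$ satisfies $\norm{\tilde\nu}_T^2\lesssim\delta^2T$ for large $T$.

If $|\tilde\nu_k|<|\omega_k|/4$, then $\nu_k/\omega_k>1/4$, and $|\omega_k|$ decreases by $\delta$. Hence $|\omega_k|\le4|\tilde\nu_k|$ at every step at which $|\omega_k|$ does not decrease. Each decreasing step is matched with a distinct earlier increasing step between the same two levels. Therefore, for large $T$,
\begin{equation}\label{eq:small}
\norm{\omega}_T^2+\norm{\nu}_T^2\lesssim\norm{\tilde\nu}_T^2+\delta^2T\lesssim\delta^2T.
\end{equation}

Next, we show that the input keeps moving. Fix an integer $\Lambda\ge1$, and let
\[
\varsigma_k:=\frac1\Lambda\sum_{l=k-\Lambda}^{k-1}|\Delta u_l|,
\]
with $\Delta u_l:=0$ for $l<0$. Call $k\ge\Lambda$ \emph{good} if $|\mu_k|\le\Lambda\delta/8$ and $|\omega_l|<\rho$ for $k-\Lambda\le l<k$. Whenever $|\omega_l|<\rho$, we have $|\mu_{l+1}|\ge|\mu_l|+\delta/4-|\Delta u_l|$. Summing over the window shows that $\varsigma_k\ge\delta/8$ at good times. By~\eqref{eq:small} and Chebyshev's inequality, the fraction $\mathsf b_T$ of times in $[0,T]$ that are not good satisfies
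\begin{equation}\label{eq:bad}
\mathsf b_T\lesssim\Lambda^{-2}+\Lambda\delta^2\qquad\text{for large }T.
\end{equation}

For $\theta\ge2$, fix the sequence $f_k^\circ:=\theta\delta+\sat_{\theta\delta}(\omega_k)$ computed from this trajectory, and define the time-varying plant
\begin{equation}\label{eq:nlplant}
y_{k+1}=Gu_k+H(w_k+af_k),\quad f_k=\sat_{16\theta\varsigma_k}(f_k^\circ),
\end{equation}
where $\varsigma_k$ is evaluated on the input applied to it. This plant is Lipschitz and has finite memory. Since $|f_k|\le16\theta\varsigma_k$, it satisfies~\eqref{eq:interval} with $\tau=C_2\theta$, where $C_2:=1+16|a|$. Evaluate $f$ along our trajectory, and set $w_k=\bar w+a(\omega_k-f_k)$. Under this bounded disturbance,~\eqref{eq:nlplant} produces the same inputs and outputs as $\Sigma_0$ did.

At good times $f_k=f_k^\circ$, because $|f_k^\circ|\le2\theta\delta$. Then
\[
\omega_k-f_k=-\theta\delta+\omega_k-\sat_{\theta\delta}(\omega_k).
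\]
If $k$ and $k+1$ are good, it follows that $|\Delta w_k|\lesssim\delta$, and that $\Delta w_k=0$ when $|\omega_k|\le\theta\delta/2$. At all times $|\Delta w_k|\lesssim\theta\delta$. Let $\mathsf p_T(\theta)$ be the fraction of $k<T$ with $|\omega_k|>\theta\delta/2$. We have shown that
\[
\norm{\Delta w}_T^2\lesssim\delta^2T\big(\mathsf p_T(\theta)+\theta^2\mathsf b_T\big).
\]

On the other hand, suppose that $\theta\delta\le\rho$. At a good time with $|\omega_k|\le\theta\delta$ and $|\nu_k|\le\theta\delta/4$, the tracking error of~\eqref{eq:nlplant} satisfies
\[
|\tilde u_k|\ge|\nu_k-h(-\theta\delta)|\ge\theta\delta/4.
\]
By~\eqref{eq:small}, there is $\theta_0\ge2$, independent of $\delta$ and $\Lambda$, such that these are at least half of the times when $\theta\ge\theta_0$, $\mathsf b_T\le1/4$, and $T$ is large. The gain inequality~\eqref{eq:gain} for~\eqref{eq:nlplant} now gives, for large $T$,
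\begin{equation}\label{eq:scale}
\frac{\theta^4}{g(C_2\theta)^2}\lesssim\theta^2\mathsf p_T(\theta)+\theta^4\mathsf b_T.
\end{equation}

Given $\Theta\ge\theta_0$, use~\eqref{eq:bad} to choose $\Lambda$, then $\delta\le\rho/\Theta$, so that $\Theta^4\mathsf b_T\le1$ for large $T$. Sum~\eqref{eq:scale}, at one large $T$, over the powers of two $\theta\in[\theta_0,\Theta]$. By~\eqref{eq:small},
\[
\sum_\theta\theta^2\mathsf p_T(\theta)\lesssim\frac{\norm{\omega}_T^2}{\delta^2T}\lesssim1.
\]
Thus $\sum_\theta\theta^4/g(C_2\theta)^2$ is bounded uniformly in $\Theta$. Since $g$ is nondecreasing, this implies~\eqref{eq:test}.
\end{pfof}

For example, $\tau^2\log^s(2\tau)$ is attainable on nonlinear plants if and only if $s>1/2$. In particular, the profile $\tau^2$ is attainable on linear plants but not on nonlinear ones. Condition~\eqref{eq:test} plays the role of Kraft's inequality: all time scales draw on one budget. For linear plants, the filter bank reveals which scales need it.

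\section{Illustrative Example}
The phenomena above already occur in scalar regulation. Take $G=H=1$, omitting the output scaling, and let $\phi=0$, $\psi(y)=y^2/2$, and $\mc U=[-1,1]$. Then $\pi(d)=-\sat_1(d)$, and~\eqref{eq:controller} becomes the integrator with anti-windup
\[
u_{k+1}=(1-\alpha_{i_k})u_k+\alpha_{i_k}\sat_1(u_k-y_k).
\]
With $\bar w=0$, $a=-1$, $b=1$, and $\chi=3/2$, the two plants in Theorem~\ref{thm:lower} have input transfer functions
\[
\frac1z\qquad\text{and}\qquad\frac1z\cdot\frac{s^2-s+1}{(s+1)^2},\quad s=\frac{z-1}{\eps}.
\]
For small $\eps$, the second plant initially responds like the first. Its slow nonminimum-phase zeros show only after about $1/\eps$ steps. By Theorem~\ref{thm:iss}, any controller that is ISS on the first plant fails to converge on the second when $\eps$ is small. By~\eqref{eq:pair}, any controller with a finite gain on the first has a gain at least of order $\eps^{-2}$ on the second. The scheduled integrator with $\tau_0=1$ attains this order, and it converges on every stable plant with unit steady-state gains.

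\section{Conclusions}
We determined what the steady-state gain alone is worth for tracking a time-varying optimizer. When the optimizers are bounded, it does not suffice for input-to-state stability. It does suffice for tracking in mean square, at the price of squaring the time constant of the plant. A stepsize scheduled from closed-loop data attains this price, and no deterministic controller improves on it by more than a constant. Open questions include the sharp constants, the attainable profiles when the order is known and all data are disturbed, and the existence of a universal ISS controller with a nonlinear gain for unconstrained quadratic costs.

\begin{thebibliography}{99}
\bibitem{survey} A.~Hauswirth, Z.~He, S.~Bolognani, G.~Hug, and F.~D\"orfler, ``Optimization algorithms as robust feedback controllers,'' \emph{Annu. Rev. Control}, vol.~57, 100941, 2024.

\bibitem{source} G.~Bianchin, M.~Vaquero, J.~Cort\'es, and E.~Dall'Anese, ``Data-driven synthesis of optimization-based controllers for regulation of unknown linear systems,'' arXiv:2103.16067, 2021.

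\bibitem{BD1} M.~Bianchi and F.~D\"orfler, ``A stability condition for online feedback optimization without timescale separation,'' arXiv:2412.10964, 2024.

\bibitem{colombino} M.~Colombino, E.~Dall'Anese, and A.~Bernstein, ``Online optimization as a feedback controller: Stability and tracking,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, pp.~422--432, 2020.

\bibitem{timescale} A.~Hauswirth, S.~Bolognani, G.~Hug, and F.~D\"orfler, ``Timescale separation in autonomous optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~2, pp.~611--624, 2021.

\bibitem{journal} G.~Bianchin, M.~Vaquero, J.~Cort\'es, and E.~Dall'Anese, ``Online stochastic optimization for unknown linear systems: Data-driven synthesis and controller analysis,'' arXiv:2108.13040, 2021.

\bibitem{carnevale} G.~Carnevale, N.~Bastianello, L.~Schenato, G.~Notarstefano, and R.~Carli, ``Timescale separation through the lens of operator theory,'' arXiv:2608.02443, 2026.

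\bibitem{BD2} M.~Bianchi and F.~D\"orfler, ``Online feedback optimization for monotone systems without timescale separation,'' arXiv:2506.16564, 2025.

\bibitem{estimators} N.~Yousefi and J.~W. Simpson-Porco, ``Removing time-scale separation in feedback-based optimization via estimators,'' arXiv:2511.03903, 2025.

\bibitem{tuning} M.~Zagorowska, L.~Ortmann, G.~Belgioioso, and L.~Imsland, ``Adaptive tuning of online feedback optimization for process control applications,'' arXiv:2604.12863, 2026.

\bibitem{MD} D.~E. Miller and E.~J. Davison, ``The self-tuning robust servomechanism problem,'' \emph{IEEE Trans. Autom. Control}, vol.~34, no.~5, 1989.

\bibitem{LT} H.~Logemann and S.~Townley, ``Low-gain control of uncertain regular linear systems,'' \emph{SIAM J. Control Optim.}, vol.~35, no.~1, 1997.

\bibitem{SD} J.~S. Shamma and M.~A. Dahleh, ``Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~36, no.~7, 1991.

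\bibitem{GS} T.~T. Georgiou and M.~C. Smith, ``Robustness analysis of nonlinear feedback systems: An input-output approach,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~9, 1997.

\bibitem{vinnicombe} G.~Vinnicombe, ``Examples and counterexamples in finite $L_2$-gain adaptive control,'' in \emph{Proc. Int. Symp. Mathematical Theory of Networks and Systems}, 2004.

\bibitem{french} M.~French, ``Adaptive control and robustness in the gap metric,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~2, 2008.

\bibitem{MMG} A.~S. Morse, D.~Q. Mayne, and G.~C. Goodwin, ``Applications of hysteresis switching in parameter adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~9, 1992.

\bibitem{lattimore} T.~Lattimore, ``The Pareto regret frontier for bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{karimi} H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition,'' in \emph{Proc. ECML PKDD}, 2016.

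\bibitem{switching} Y.~Li, J.~A. Preiss, N.~Li, Y.~Lin, A.~Wierman, and J.~S. Shamma, ``Online switching control with stability and regret guarantees,'' in \emph{Proc. Learning for Dynamics and Control}, 2023.
\end{thebibliography}
\end{document}
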